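# A Short Proof of the Envelope Theorem without Differentiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the envelope theorem of Marimon and Werner (2015). The theorem expresses the directional derivatives of the value function of a constrained, possibly non-concave, maximization problem as a max-min over the saddle points of the Lagrangian. We assume a compact choice set, continuous data with continuous derivatives in the parameter, a weak Slater condition, and the existence of saddle points at all nearby parameters. The last assumption is absent from the 2015 statement but is used in its proof, and we show that the statement is false without it. Our proof follows a single sequence of saddle points. Its limit is a saddle point of the derivative of the Lagrangian, and this gives at once the existence of the directional derivative, its formula, and the interchange of maximum and minimum. The only tools are the Bolzano–Weierstrass theorem and the mean value theorem.

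## 1 Introduction

The envelope theorem says that the marginal value of a parameter is the partial derivative of the Lagrangian at a solution and a multiplier. When there are several solutions or several multipliers, the value function may have a kink, and one has to decide which pair to use. Theorem 1 of Marimon and Werner (2015), on which their analysis of Euler and Bellman equations rests, gives the rule. For the right-hand derivative, one maximizes over saddle-point solutions and minimizes over saddle-point multipliers, in either order.

Their proof begins with a lemma on the upper hemicontinuity of solutions and multipliers. It then bounds the lower limit of the difference quotients by a min-max and the upper limit by a max-min, with an auxiliary optimization problem for each bound. The minimax inequality joins the two bounds. The Maximum Theorem is applied three times. The purpose of this paper is to replace all of this by one passage to the limit.

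First, we prove *the envelope theorem* for a compact choice set, continuous data with continuous derivatives in the parameter, a weak Slater condition, and saddle points at all nearby parameters. We write down the saddle-point inequality at a perturbed parameter and use it three times. It bounds the multipliers. It shows that a limit of perturbed saddle points is a saddle point of the unperturbed Lagrangian. Lastly, it shows that *the same limit is a saddle point of the derivative of the Lagrangian*, on the set of unperturbed saddle points, and that the saddle value is the limit of the difference quotients. Since a saddle value is both a max-min and a min-max, the theorem follows. It is stated in Section 2.

Second, we record what the argument adds about *differentiability*. Suppose that the parameter is a scalar and that the assumptions hold throughout an open interval. Then, outside a countable set, the classical envelope formula holds at every saddle point. This is Section 3.

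Finally, we address *the existence of saddle points*. The 2015 draft does not list existence as a hypothesis. Its Lemma 1 asserts that existence follows from the other assumptions, and its proof of the theorem relies on that assertion. The assertion is correct for concave problems but not in general. Section 4 gives a polynomial problem that meets all the printed hypotheses and has a discontinuous value function. The printed statement therefore cannot be proved, and we make the missing hypothesis explicit. We strengthen no other hypothesis and obtain the whole conclusion. These remarks concern the 2015 draft only. To our recollection the journal version, Marimon and Werner (2021), assumes existence, and we claim no credit for that assumption.

The max-min formula has a long history. It goes back to Gross (1954) and Mills (1956) for matrix games, and to Gol'shtein (1972) for convex programs; see also Bonnans and Shapiro (2000, Theorem 4.24). Correa and Seeger (1985) and Milgrom and Segal (2002, Theorems 4 and 5, Corollary 5) treat general saddle-point problems. The estimate of the increment of the value in our Step 3 is the classical one of this literature, and Marimon and Werner use it too. Bounding multipliers by means of strictly feasible points is also classical. Zencke and Hettich (1987) showed, for linear semi-infinite programs, that the derivative can be computed along convergent selections of primal and dual solutions. Theirs is the closest antecedent we know of our use of the limit point.

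The shortest earlier argument known to us is the one for the "derived game" of Rosenberg and Sorin (2001); see also Laraki, Renault and Sorin (2019). It applies to compact strategy sets and payoffs that are affine in the parameter, so a multiplier bound and a linearization must be added to reach the present theorem. It too treats the upper and lower limits separately, passes to the limit in an optimized expression for each, and ends with the minimax inequality. We take the limit in both variables together, and before optimizing, which makes these steps unnecessary. The simplification lies in this ordering of classical ingredients. Proofs are collected in the Appendix.

## 2 The Envelope Theorem

Let $X\subset\mathbb R^m$ be a set of parameters and $Y\subset\mathbb R^d$ a set of choices. Given $f:X\times Y\to\mathbb R$ and $h=(h_1,\dots,h_k):X\times Y\to\mathbb R^k$, the value function is

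$$V(x)=\sup\{f(x,y):\ y\in Y,\ h(x,y)\ge 0\}, \tag{1}$$

and the Lagrangian is

$$\mathcal L(x,y,\lambda)=f(x,y)+\lambda h(x,y),\qquad \lambda\in\mathbb R^k_+ . \tag{2}$$

Products of vectors are scalar products.

A pair $(\bar y,\bar\lambda)\in A\times B$ is a *saddle point with value $q$* of a function $\varphi:A\times B\to\mathbb R$ if

$$\varphi(y,\bar\lambda)\le q\le\varphi(\bar y,\lambda)\qquad\text{for all } y\in A,\ \lambda\in B. \tag{3}$$

In that case

$$q=\varphi(\bar y,\bar\lambda)=\max_{y\in A}\,\inf_{\lambda\in B}\varphi(y,\lambda)=\min_{\lambda\in B}\,\sup_{y\in A}\varphi(y,\lambda). \tag{4}$$

The first equality is (3) at $(\bar y,\bar\lambda)$. For the second, $\inf_\lambda\varphi(y,\lambda)$ is at most $q$ for every $y$ and at least $q$ for $y=\bar y$. The third is symmetric.

The infimum of $\mathcal L(x,y,\lambda)$ over $\lambda\ge0$ is $f(x,y)$ if $y$ is feasible and $-\infty$ otherwise. By (4), every saddle point of $\mathcal L(x,\cdot,\cdot)$ therefore has value $V(x)$. Thus $(y^*,\lambda^*)\in Y\times\mathbb R^k_+$ is a *saddle point at $x$* exactly when

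$$\mathcal L(x,y,\lambda^*)\le V(x)\le\mathcal L(x,y^*,\lambda)\qquad\text{for all } y\in Y,\ \lambda\in\mathbb R^k_+. \tag{5}$$

One inequality involves only $\lambda^*$ and the other only $y^*$. The saddle points at $x$ therefore form a product, which we write as $Y^*(x)\times\Lambda^*(x)$.

Our conditions are the following. The last two refer to a given point $x\in\operatorname{int}X$.

**A1.** $Y$ is compact.

**A2.** $f$ and $h$ are continuous on $X\times Y$.

**A3.** For each $i$, some $\hat y_i\in Y$ satisfies $h(x,\hat y_i)\ge0$ and $h_i(x,\hat y_i)>0$.

**A4.** There is a saddle point at every parameter in some neighborhood of $x$.

Conditions A1–A3 are those of Marimon and Werner, except that $X$ and $Y$ need not be convex and A3 is required only at $x$. Condition A4 is a local form of the existence claim in their Lemma 1.

If $Y$ is convex and $f$ and the $h_i$ are concave in $y$, then A4 follows from A1–A3. Indeed, the average of the $\hat y_i$ satisfies all constraints strictly at $x$, and hence near $x$. A concave program with a solution and a strictly feasible point has a saddle point (Luenberger (1969), Section 8.3). This remark is not used in the proofs.

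The derivative of $V$ in the direction $\hat x\in\mathbb R^m$ is $V'(x;\hat x)=\lim_{t\to0+}[V(x+t\hat x)-V(x)]/t$.

**Theorem 1:** *Let A1–A4 hold at $x\in\operatorname{int}X$, and let $D_xf$ and $D_xh$ exist and be continuous on $\operatorname{int}X\times Y$. Fix $\hat x\in\mathbb R^m$ and put*

$$g(y,\lambda)=\big[D_xf(x,y)+\lambda D_xh(x,y)\big]\hat x .$$

*Then $V'(x;\hat x)$ exists and*

$$V'(x;\hat x)=\max_{y\in Y^*(x)}\ \min_{\lambda\in\Lambda^*(x)}g(y,\lambda)=\min_{\lambda\in\Lambda^*(x)}\ \max_{y\in Y^*(x)}g(y,\lambda). \tag{6}$$

*Moreover, if $t_n\to0+$, then every limit of saddle points at $x+t_n\hat x$ is a saddle point of $g$ on $Y^*(x)\times\Lambda^*(x)$, with value $V'(x;\hat x)$.*

For a scalar parameter, $V'(x+)=V'(x;1)$ and $V'(x-)=-V'(x;-1)$. Hence (6) gives

$$V'(x+)=\max_{y\in Y^*(x)}\ \min_{\lambda\in\Lambda^*(x)}\Big[\frac{\partial f}{\partial x}(x,y)+\lambda\frac{\partial h}{\partial x}(x,y)\Big], \tag{7}$$

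$$V'(x-)=\min_{y\in Y^*(x)}\ \max_{\lambda\in\Lambda^*(x)}\Big[\frac{\partial f}{\partial x}(x,y)+\lambda\frac{\partial h}{\partial x}(x,y)\Big], \tag{8}$$

and in each formula the two operations may be interchanged. This is the conclusion of Theorem 1 of Marimon and Werner. Formula (6) is their multidimensional version of it.

## 3 Differentiability of the Value Function

The last assertion of Theorem 1 identifies saddle points at which the classical formula gives a one-sided derivative: those that can be approached from the side in question.

**Corollary 1:** *Let $X\subset\mathbb R$ be an open interval, and let the assumptions of Theorem 1 hold at every point of $X$.*

*(i) For every selection $(y(z),\lambda(z))$ of saddle points at $z\in X$, and every $x\in X$,*

$$V'(x\pm)=\lim_{z\to x\pm}\frac{\partial\mathcal L}{\partial x}\big(z,y(z),\lambda(z)\big).$$

*(ii) For all but countably many $x\in X$, the function $V$ is differentiable at $x$ and*

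$$V'(x)=\frac{\partial\mathcal L}{\partial x}(x,y^*,\lambda^*)\quad\text{for every saddle point }(y^*,\lambda^*)\text{ at }x. \tag{9}$$

Part (ii) may be compared with the integral formula of Milgrom and Segal (2002, Theorem 4), which gives the equality in (9) almost everywhere along any given selection.

## 4 Examples

**Example 1 (Condition A4 cannot be dropped):** Let $X=(-1,1)$, $Y=[-2,1]$, and

$$f(x,y)=y,\qquad h(x,y)=y^2-1-x .$$

Both sets are convex, $Y$ is compact, and the data are polynomials. Since $h(x,-2)=3-x>0$, condition A3 holds at every $x$. All the hypotheses printed in Theorem 1 of Marimon and Werner (2015) are thus satisfied.

For $x\le0$ the choice $y=1$ is feasible, so $V(x)=1$. For $x>0$ the feasible set is $[-2,-\sqrt{1+x}\,]$, so $V(x)=-\sqrt{1+x}<-1$. The value function jumps at $0$ and has no finite right-hand derivative there.

It would not be enough to assume a saddle point at the point of differentiation. Here $Y^*(0)=\{1\}$. Also $\Lambda^*(0)=[0,1]$, because the convex function $y+\lambda(y^2-1)$ is at most $1$ on $Y$ exactly when $-2+3\lambda\le1$. The right-hand side of (7) is therefore well defined, and it equals $-1$.

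What fails is existence for $x>0$. By (5) with $y=1$ and $y=-2$, a multiplier would have to satisfy both $1-\lambda x<-1$ and $-2+\lambda(3-x)<-1$. The first inequality requires $\lambda>2$ and the second $\lambda<1/2$.

**Example 2 (Selection of a saddle point):** Let $X=\mathbb R$ and $Y=[-1,1]^2$. Maximize $y_1$ subject to $xy_2-y_1\ge0$ and $-xy_2-y_1\ge0$. The point $(-1,0)$ is strictly feasible, $V$ is identically zero, and

$$\mathcal L(x,y,\lambda)=y_1(1-\lambda_1-\lambda_2)+xy_2(\lambda_1-\lambda_2).$$

At $x=0$ we have $Y^*(0)=\{0\}\times[-1,1]$ and $\Lambda^*(0)=\{\lambda\ge0:\lambda_1+\lambda_2=1\}$. On the product of these sets, $\partial\mathcal L/\partial x=y_2(\lambda_1-\lambda_2)$ takes every value in $[-1,1]$. So (9) fails at $0$, although $V$ is differentiable there.

For $x\ne0$ the only saddle point is $y=(0,0)$, $\lambda=(\frac12,\frac12)$. As Theorem 1 asserts, this pair is a saddle point of $y_2(\lambda_1-\lambda_2)$ on $Y^*(0)\times\Lambda^*(0)$, with value $V'(0)=0$.

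## 5 Appendix: Proofs

**Proof of Theorem 1:** Take a closed ball around $x$ that lies in $\operatorname{int}X$ and in the neighborhood given by A4. Let $t_n\to0+$ be any sequence such that $x_n=x+t_n\hat x$ lies in this ball, and let $(y_n,\lambda_n)$ be any saddle point at $x_n$. By (5),

$$\mathcal L(x_n,y,\lambda_n)\le V(x_n)\le\mathcal L(x_n,y_n,\lambda)\qquad\text{for all } y\in Y,\ \lambda\in\mathbb R^k_+. \tag{10}$$

**Step 1.** In (10) put $\lambda=0$ and $y=\hat y_i$, and sum over $i$:

$$\lambda_n\sum_{i=1}^k h(x_n,\hat y_i)\le\sum_{i=1}^k\big[f(x_n,y_n)-f(x_n,\hat y_i)\big].$$

The right-hand side is bounded, by A1 and A2. The vector that multiplies $\lambda_n$ tends to $\sum_i h(x,\hat y_i)$, whose coordinates are all strictly positive by A3. Since $\lambda_n\ge0$, the sequence $\{\lambda_n\}$ is bounded. Pass to a subsequence along which

$$(y_n,\lambda_n)\to(\bar y,\bar\lambda)\in Y\times\mathbb R^k_+\qquad\text{and}\qquad q_n:=\frac{V(x_n)-V(x)}{t_n}\to q\in[-\infty,\infty].$$

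**Step 2.** The middle term of (10) equals $\mathcal L(x_n,y_n,\lambda_n)$. Letting $n\to\infty$ in (10) therefore shows that $(\bar y,\bar\lambda)$ is a saddle point at $x$.

**Step 3.** Fix $y\in Y^*(x)$ and $\lambda\in\Lambda^*(x)$. By (5),

$$\mathcal L(x,y,\lambda_n)\ge V(x)\ge\mathcal L(x,y_n,\lambda).$$

Subtract this from (10) and divide by $t_n$. By the mean value theorem, there are points $\xi_n$ and $\zeta_n$ on the segment from $x$ to $x_n$ such that

$$D_x\mathcal L(\xi_n,y,\lambda_n)\,\hat x\ \le\ q_n\ \le\ D_x\mathcal L(\zeta_n,y_n,\lambda)\,\hat x .$$

Since $D_x\mathcal L$ is continuous, in the limit

$$g(y,\bar\lambda)\le q\le g(\bar y,\lambda).$$

Thus $q$ is finite, and $(\bar y,\bar\lambda)$ is a saddle point of $g$ on $Y^*(x)\times\Lambda^*(x)$ with value $q$.

By (4), $q$ equals both the max-inf and the min-sup of $g$ on this set, so it does not depend on the sequence. Every sequence $t_n\to0+$ thus has a subsequence along which the difference quotients tend to this same number. Hence $V'(x;\hat x)$ exists and equals $q$.

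Steps 1 and 2, with $x_n=x$ and without $q_n$, also show that $Y^*(x)\times\Lambda^*(x)$ is compact. The inner extrema are therefore attained, which gives (6). The last assertion holds because, if $(y_n,\lambda_n)$ converges to begin with, its limit is $(\bar y,\bar\lambda)$. $\square$

**Proof of Corollary 1:** (i) Let $z_n\to x+$. By Step 1, every subsequence has a further subsequence along which $(y(z_n),\lambda(z_n))$ converges to some $(\bar y,\bar\lambda)$. Along it, $\frac{\partial\mathcal L}{\partial x}(z_n,y(z_n),\lambda(z_n))$ tends to $\frac{\partial\mathcal L}{\partial x}(x,\bar y,\bar\lambda)$. This number is $V'(x+)$, by the last assertion of Theorem 1 with $\hat x=1$. For $z_n\to x-$, use $\hat x=-1$.

(ii) Let $\omega(z)$ be the difference between the largest and the smallest value of $\frac{\partial\mathcal L}{\partial x}(z,\cdot,\cdot)$ on the compact set $Y^*(z)\times\Lambda^*(z)$. Apply (i) to two selections that attain these values. For every $x\in X$, this gives $\omega(z)\to0$ as $z\to x$ with $z\ne x$. For each positive integer $j$, the set $\{\omega\ge1/j\}$ therefore has no accumulation point in $X$ and is countable. So $\omega(x)=0$ outside a countable set. Wherever $\omega(x)=0$, formulas (7) and (8) reduce to (9). $\square$
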